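\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\title{A short proof of the spectral gap and bulk density\\ of random matrices associated with split graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassler and Zia found that the adjacency spectrum of a random split graph has a gap between $-1$ and $0$, and derived its bulk density from a secular equation. We obtain their results by comparing two quadratic forms that agree on a hyperplane. For every real square matrix of cross-links, one determinant and one dimension count give their interlacing inequalities. These define a gap that includes $(-1,0)$ and holds at most one eigenvalue, generically exactly one. For i.i.d.\ cross-links with any mean and finite positive variance, the bulk density then follows from the Marchenko--Pastur law. If the fourth moment is finite, the same hyperplane locates the separated eigenvalues. We also show that the interval $(-1,0)$ itself can be empty.
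\end{abstract}

\section{Introduction}

The spectra of large matrices with independent random entries follow a few universal laws, among them those of Wigner~\cite{Wigner} and of Marchenko and Pastur~\cite{MP}. A perturbation of low rank leaves these laws intact, although it may push a few eigenvalues out of the bulk~\cite{BFF,BGN}. Adjacency matrices of random graphs are a standard example, the perturbation being the mean of the entries~\cite{FK}.

A split graph is one whose vertices divide into an independent set and a clique~\cite{FH}. Such graphs arise as the steady states of the XIE model, a social network of extreme introverts and extroverts~\cite{LSZ}. With $N$ vertices in each group, the adjacency matrix is
\begin{equation}
A=\begin{pmatrix}0&X\\ X^T&J-I\end{pmatrix},\qquad J=uu^T,\qquad u=(1,\dots,1)^T,
\end{equation}
where the $N\times N$ matrix $X$ records the cross-links. We allow $X$ to be any real matrix. Let $\lambda_1\le\dots\le\lambda_{2N}$ be the eigenvalues of $A$, let $\mu_1,\dots,\mu_N\ge0$ be those of $W=X^TX$, and let $\rho_1\le\dots\le\rho_{2N}$ be the numbers
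\[
\tfrac12\bigl(-1\pm\sqrt{1+4\mu_\alpha}\,\bigr),\qquad \alpha=1,\dots,N .
\]
Thus $\rho_N\le-1$ and $\rho_{N+1}\ge0$. Call $X$ \emph{generic} if it is invertible and no eigenvector of $W$ is orthogonal to $u$.

Bassler and Zia~\cite{BZ} discovered that the spectrum of $A$ has a gap, and described the eigenvalues on either side of it. We prove their findings in the following form.

\begin{itemize}
\item[(i)] \emph{Interlacing and the gap.} For every real $X$,
\begin{equation}\label{inter}
\rho_1\le\lambda_1\le\rho_2\le\lambda_2\le\dots\le\rho_{2N}\le\lambda_{2N}.
\end{equation}
Hence no eigenvalue other than $\lambda_N$ can lie in the gap $(\rho_N,\rho_{N+1})\supseteq(-1,0)$. For generic $X$ all the inequalities are strict, and the gap holds exactly one eigenvalue.

\item[(ii)] \emph{The bulk.} Let the entries of $X$ be i.i.d., with a fixed law of mean $q$ and finite variance $\sigma^2>0$. Put $R=2\sigma\sqrt N$ and
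\begin{equation}\label{dens}
p(t)=\frac{|2t+1|}{\pi R^2}\sqrt{\frac{R^2}{t^2+t}-1}\qquad\text{for }0<t^2+t<R^2,
\end{equation}
with $p(t)=0$ elsewhere. Let $F$ be the distribution function with density $p$, and $F_A(t)$ the fraction of the $\lambda_k$ that are at most $t$. Then $\sup_t|F_A(t)-F(t)|\to0$ as $N\to\infty$.

\item[(iii)] \emph{The separated eigenvalues.} Suppose also that the fourth moment is finite. Then $|\lambda_k|\le(1+o(1))R$ for all $2\le k\le 2N-1$. If $q=0$, this bound holds for $k=1$ too, and $\lambda_{2N}=N-1+\sigma^2+o(1)$. If $q\ne0$, then
\begin{equation}\label{out}
\lambda_{2N},\ \lambda_1=\tfrac N2\bigl(1\pm\sqrt{1+4q^2}\,\bigr)+O(\sqrt N).
\end{equation}
\end{itemize}
Throughout, limits of random quantities are in probability, and $O(\cdot)$ bounds hold with probability tending to one. The single eigenvalue in (i) is the one that~\cite{BZ} finds between $\rho_N$ and $\rho_{N+1}$. It need not lie in the smaller interval $(-1,0)$, and the Appendix determines when it does.

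The only earlier derivation that we know for general $X$ is that of~\cite{BZ}. It expands an eigenvector of $A$ in the eigenbasis of $W$, obtains a secular equation, splits it into $2N$ partial fractions, and counts roots between the poles from the signs of the residues. Orthogonal eigenvectors, null vectors and degeneracies are each treated separately, and a non-zero mean calls for a further perturbative calculation. We need none of these steps. The $\rho_k$ turn out to be the eigenvalues of a matrix that agrees with $A$ on a hyperplane, and on that hyperplane the mean of $X$ disappears as well.

The tools are classical. The spectrum of our comparison matrix is known from the theory of saddle point systems~\cite{FRSW}. The dimension count is the usual proof of the inequalities of Weyl and Cauchy~\cite{IIM}, and we repeat it in full. Removing a mean as a perturbation of low rank is also standard~\cite{BS}. Closest in spirit is the work of Goldberg, Kirkland, Varghese and Vijayakumar~\cite{GKVV}, who found the equation $t^2+t=\mu$ on vectors orthogonal to $u$ for split graphs with two vertex degrees. In their case the hyperplane is invariant under $A$, which we do not require. For threshold graphs, a subclass of split graphs, a wider gap is known~\cite{Gh}.

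Section~\ref{fixed} proves (i). Sections~\ref{zero} and~\ref{mean} deduce (ii) and (iii), first for zero mean and then in general, and Section~\ref{summary} is a summary. The Appendix contains refinements and special cases, none of which is needed for (i)--(iii).

\section{Results}

We write vectors of $\mathbb R^{2N}$ as $z=(x,y)$ with $x,y\in\mathbb R^N$, and set
\[
B=B(X)=\begin{pmatrix}0&X\\X^T&-I\end{pmatrix},\qquad H=\{(x,y):u^Ty=0\}.
\]

\subsection{A fixed matrix $X$}\label{fixed}

For any $N\times N$ matrix $D$, taking the Schur complement of the upper left block gives
\begin{equation}\label{det}
\det\begin{pmatrix}tI&-X\\-X^T&tI-D\end{pmatrix}=\det\bigl(t^2I-tD-W\bigr)
\end{equation}
for $t\ne0$, and hence for all $t$. With $D=-I$ the right side is $\prod_\alpha(t^2+t-\mu_\alpha)$. So the $\rho_k$ are the eigenvalues of $B$. Moreover,
\begin{equation}\label{forms}
z^TAz=z^TBz+(u^Ty)^2 .
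\end{equation}

Now let $P$ and $Q$ be real symmetric $n\times n$ matrices, with eigenvalues numbered in increasing order. For $1\le k\le n-d$,
\begin{equation}\label{comp}
z^TPz\le z^TQz\ \text{ on a subspace of codimension }d
\quad\Longrightarrow\quad \lambda_k(P)\le\lambda_{k+d}(Q).
\end{equation}
To see this, require $z$ to lie in that subspace and to be orthogonal to the lowest $k-1$ eigenvectors of $P$ and the highest $n-k-d$ eigenvectors of $Q$. These are $n-1$ homogeneous linear conditions, so some unit vector meets them all. For that vector, $\lambda_k(P)\le z^TPz\le z^TQz\le\lambda_{k+d}(Q)$.

By (\ref{forms}), the form of $B$ never exceeds that of $A$, and the two agree on the hyperplane $H$. So (\ref{comp}) gives $\rho_k\le\lambda_k$ with $d=0$, and $\lambda_k\le\rho_{k+1}$ with $d=1$. This proves (\ref{inter}) for every $X$.

For strictness, let $X$ be generic and suppose that $A$ and $B$ share an eigenvalue $t$, with eigenvectors $z=(x,y)$ and $z'=(x',y')$. Then $0=z'^T(A-B)z=(u^Ty')(u^Ty)$, so one of the two lies in $H$, where $A$ and $B$ act identically. Either way, $B$ has an eigenvector $(x,y)$ with $u^Ty=0$. The equations $Xy=tx$ and $X^Tx=(t+1)y$ give $Wy=t(t+1)y$. Genericity forces $y=0$, and then $X^Tx=0$ forces $x=0$, a contradiction. This completes the proof of (i).

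\subsection{Ensembles of $X$ with zero mean (such as Gaussian entries)}\label{zero}

Let the entries of $X$ be i.i.d.\ with mean $0$ and variance $\sigma^2$. We use two classical facts about $W$. Let $G_W$ be the empirical distribution function of the $\mu_\alpha$, and let $G$ be the distribution function with density
\[
g(\mu)=\frac{2}{\pi R^2}\sqrt{\frac{R^2}{\mu}-1},\qquad 0<\mu<R^2 .
\]
The Marchenko--Pastur law~\cite{MP,BS} states that $\Delta_N=\sup_\mu|G_W(\mu)-G(\mu)|\to0$. It is equivalent to the semicircle law for chiral matrices, from which~\cite{BZ} also starts. Second, if the fourth moment is finite, the operator norm satisfies $\|X\|/R\to1$~\cite{YBK}. This is needed only for (iii).

Each $\mu_\alpha$ contributes one $\rho$ on each side of the gap. The fraction of the $\rho_k$ that are at most $t$ is therefore
\[
F_B(t)=\begin{cases}
\tfrac12-\tfrac12G_W\bigl((t^2+t)^-\bigr),& t<-1,\\[2pt]
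\tfrac12,& -1\le t<0,\\[2pt]
\tfrac12+\tfrac12G_W(t^2+t),& t\ge0,
\end{cases}
\]
where the superscript denotes a left limit. Replacing $G_W$ by $G$ changes this by at most $\Delta_N/2$, and produces the distribution function with density $\frac12|2t+1|\,g(t^2+t)=p(t)$. By (\ref{inter}), the numbers of $\lambda$'s and of $\rho$'s up to $t$ differ by at most one. Hence
\begin{equation}\label{kol}
\sup_t|F_A(t)-F(t)|\le\frac{\Delta_N}{2}+\frac1{2N},
\end{equation}
which proves (ii) for $q=0$.

We turn to (iii). By (\ref{inter}), every eigenvalue except $\lambda_{2N}$ has modulus at most $\|B\|\le\|X\|+1=(1+o(1))R$. To locate the extreme eigenvalues, we restore the one direction missing from $H$. The next estimate holds for every $X$. Put
\[
e=u/\sqrt N,\qquad s=\|Xe\|,\qquad r=\max\bigl\{|w^TAw|:w\in H,\ \|w\|=1\bigr\},
\]
and let
\begin{equation}\label{theta}
\theta_\pm(c)=\tfrac12\Bigl(N-1+c\pm\sqrt{(N-1-c)^2+4s^2}\,\Bigr)
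\quad\text{be the eigenvalues of}\quad
\begin{pmatrix}N-1&s\\s&c\end{pmatrix}.
\end{equation}
Any unit vector can be written $z=a(0,e)+w$, with $w=(x,y)\in H$ and $a^2+\|w\|^2=1$. Then
\[
z^TAz=(N-1)a^2+2a\,x^TXe+w^TAw .
\]
Since $|x^TXe|\le s\|w\|$ and $|w^TAw|\le r\|w\|^2$, this lies between $\theta_-(-r)$ and $\theta_+(r)$. On the other hand, write $Xe=s\xi$ with $\|\xi\|=1$ and take $w=(b\xi,0)$. The form becomes $(N-1)a^2+2sab$, which attains both values $\theta_\pm(0)$. Thus
\begin{equation}\label{ext}
\theta_+(0)\le\lambda_{2N}\le\theta_+(r),\qquad \theta_-(-r)\le\lambda_1\le\theta_-(0).
\end{equation}

In the present ensemble $r\le\|B\|=O(\sqrt N)$. Also, $s^2$ is the sum of the $N$ independent variables $(Xe)_i^2$. Each has mean $\sigma^2$ and second moment at most $3\sigma^4+\mathbb E X_{11}^4$, so $s^2/N\to\sigma^2$ by Chebyshev's inequality. For $c=0$ and $c=r$, (\ref{theta}) gives $\theta_+(c)=N+O(\sqrt N)$, and the characteristic equation then gives
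\[
\theta_+(c)=N-1+\frac{s^2}{\theta_+(c)-c}=N-1+\sigma^2+o(1).
\]
With (\ref{ext}), this proves (iii) for $q=0$.

\subsection{Ensembles of $X$ with non-zero mean (such as Boolean entries)}\label{mean}

Write $X=Y+qJ$, where $Y$ has mean zero. On $H$ we have $Jy=0$, so that
\begin{equation}\label{shift}
z^TAz=z^TB(Y)z\qquad\text{for }z\in H .
\end{equation}
Applying (\ref{comp}) in both directions with $d=1$ yields
\[
\rho_{k-1}(Y)\le\lambda_k\le\rho_{k+1}(Y),
\]
where $\rho_k(Y)$ are the eigenvalues of $B(Y)$ and each inequality holds whenever its indices exist. The two counting functions again differ by at most one. So (\ref{kol}) holds with $\Delta_N$ computed from $Y$, which proves (ii).

When the fourth moment is finite, the same inequalities bound $|\lambda_2|,\dots,|\lambda_{2N-1}|$ by $\|B(Y)\|\le(1+o(1))R$. By (\ref{shift}) we still have $r=O(\sqrt N)$, while $Xe=q\sqrt N\,u+Ye$ gives $s=|q|N+O(\sqrt N)$. Substituting these into (\ref{theta}) and (\ref{ext}) gives (\ref{out}), and (iii) is proved.

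\section{Summary and outlook}\label{summary}

On the hyperplane $u^Ty=0$, the clique acts as $-I$ and the mean of $X$ has no effect. What remains is a matrix whose eigenvalues solve $t^2+t=\mu$. This accounts for the gap and the bulk, and the one remaining direction accounts for the separated eigenvalues.

Since (\ref{inter}) and (\ref{ext}) hold for each $X$, they also apply to the correlated ensembles of the XIE model. There the bulk is determined by the singular values of $X$, whose distribution we have not studied. We also leave open the full distribution of $\lambda_N$ within the gap.

\section{Appendix}

\subsection{Position of the gap eigenvalue}

Let $X$ be invertible. By (\ref{inter}), $\lambda_k<-1$ for $k<N$ and $\lambda_k>0$ for $k>N$. Setting $D=J-I$ in (\ref{det}) and evaluating at $t=0$ and $t=-1$ gives
\[
\prod_k\lambda_k=(-1)^N\det W,\qquad
\prod_k(1+\lambda_k)=\det(J-W)=(-1)^N\bigl(1-u^TW^{-1}u\bigr)\det W .
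\]
In each product, the factors with $k\ne N$ have overall sign $(-1)^{N-1}$. Hence $\lambda_N$ is always negative, and
\[
\lambda_N\in(-1,0)\iff u^TW^{-1}u>1 .
\]
For example, $X=J-I$ with $N\ge3$ has $u^TW^{-1}u=N/(N-1)^2<1$. This split graph has no eigenvalue in $[-1,0]$.

Empty intervals also occur at random. Let $X=Y+qJ$ have i.i.d.\ Gaussian entries, so that it is almost surely invertible. We use the normal vector method familiar from bounds on the least singular value~\cite{RV}. Let $\nu$ be a unit normal, with a fair random sign, to the hyperplane $X(u^\perp)=Y(u^\perp)$. Then $X^T\nu=\kappa u$, where
\[
\kappa=\nu^TXu/N=q\,\nu^Tu+\nu^TYu/N ,
\]
and so $u^TW^{-1}u=\|(X^T)^{-1}u\|^2=\kappa^{-2}$. By rotation invariance, $\nu$ is uniform on the sphere and independent of $Yu$. Thus $\nu^Tu$ tends in law to a standard normal variable $Z$, while $\nu^TYu/N$ is centred with variance $\sigma^2/N$. Consequently
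\[
\Pr\{A\text{ has an eigenvalue in }(-1,0)\}\longrightarrow\Pr\{|qZ|<1\}.
\]
The limit is $1$ for $q=0$, but about $0.954$ for $q=\frac12$. The single eigenvalue of~\cite{BZ} must therefore be counted between $\rho_N$ and $\rho_{N+1}$, as it is in (i).

\subsection{Edges of the gap}

On the scale $\sqrt N$, the density (\ref{dens}) tends to a semicircle. Its shape near the gap is visible on the scale $1$, and (\ref{kol}) is accurate enough to reach that scale. Suppose that $\Pr\{|Y_{11}|>\sigma t\}\le\gamma^{-1}\exp(-t^\gamma)$ for some $\gamma>0$ and all $t\ge1$, as for Gaussian and Boolean entries. Theorem~1.1 of G\"otze and Tikhomirov~\cite{GT} then gives $\Delta_N=O(N^{-1+\varepsilon})$ for every $\varepsilon>0$. By (\ref{kol}), the number of eigenvalues of $A$ in any interval is $2N\int p+O(N^\varepsilon)$, the integral being over that interval.

For fixed $\delta>0$, each of the intervals $[-1-\delta,-1)$ and $(0,\delta]$ has $2N\int p=NG(\delta^2+\delta)$, which is of order $\sqrt N$. Each therefore contains at least two eigenvalues, with probability tending to one. Since $\lambda_{N-1}\le\rho_N\le-1$ and $0\le\rho_{N+1}\le\lambda_{N+1}$, it follows that
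\[
\lambda_{N-1},\ \rho_N\to-1,\qquad \rho_{N+1},\ \lambda_{N+1}\to0 .
\]

\subsection{Special matrices}

The equalities in (\ref{inter}) noted in the appendix of~\cite{BZ} come from eigenvectors of $B$ that lie in $H$, and so are eigenvectors of $A$. If $Wy=\mu y$ with $y\ne0$ and $u^Ty=0$, then $(Xy/t,y)$ is such a vector for each non-zero root $t$ of $t^2+t=\mu$. If $X^Tx=0$ with $x\ne0$, then $(x,0)$ is one with eigenvalue $0$.

If the groups have unequal sizes, so that $X$ is $m\times N$, the right side of (\ref{det}) acquires a factor $t^{m-N}$. Besides the two roots for each of the $\min(m,N)$ singular values of $X$, the spectrum of $B$ then contains $m-N$ zeros if $m>N$, or $N-m$ copies of $-1$ if $m<N$. The proof that the eigenvalues of $A$ interlace those of $B$ is unchanged, so at most one of them lies in $(-1,0)$.

\begin{thebibliography}{99}
\bibitem{Wigner} E. P. Wigner, Ann. of Math. {\bf 67}, 325 (1958).
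\bibitem{MP} V. A. Marchenko and L. A. Pastur, Mat. Sb. {\bf 72}, 507 (1967).
\bibitem{BFF} K. E. Bassler, P. J. Forrester, and N. E. Frankel, J. Math. Phys. {\bf 50}, 033302 (2009).
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. {\bf 227}, 494 (2011).
\bibitem{FK} Z. F\"uredi and J. Koml\'os, Combinatorica {\bf 1}, 233 (1981).
\bibitem{FH} S. F\"oldes and P. L. Hammer, Canad. J. Math. {\bf 29}, 666 (1977).
\bibitem{LSZ} W. Liu, B. Schmittmann, and R. K. P. Zia, Europhys. Lett. {\bf 100}, 66007 (2012).
\bibitem{BZ} K. E. Bassler and R. K. P. Zia, {\it Emergence of a spectral gap in a class of random matrices associated with split graphs}, arXiv:1712.02429 (2017).
\bibitem{FRSW} B. Fischer, A. Ramage, D. J. Silvester, and A. J. Wathen, BIT {\bf 38}, 527 (1998).
\bibitem{IIM} Y. Ikebe, T. Inagaki, and S. Miyamoto, Amer. Math. Monthly {\bf 94}, 352 (1987).
\bibitem{BS} Z. D. Bai and J. W. Silverstein, {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. (Springer, New York, 2010), Chapter 3.
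\bibitem{GKVV} F. Goldberg, S. Kirkland, A. Varghese, and A. Vijayakumar, {\it On split graphs with four distinct eigenvalues}, arXiv:1405.3441 (2014), Propositions 4.1 and 4.2.
\bibitem{Gh} E. Ghorbani, {\it Eigenvalue-free interval for threshold graphs}, arXiv:1807.10302 (2018).
\bibitem{YBK} Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, Probab. Theory Related Fields {\bf 78}, 509 (1988).
\bibitem{RV} M. Rudelson and R. Vershynin, Adv. Math. {\bf 218}, 600 (2008).
\bibitem{GT} F. G\"otze and A. Tikhomirov, {\it On the rate of convergence to the Marchenko--Pastur distribution}, arXiv:1110.1284.
\end{thebibliography}

\end{document}
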